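# A Strong Converse for Vector Systems with Uniformly Random Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arya, Chiu and Ranade found the second-moment stabilizability threshold of a linear system with a symmetric gain matrix whose single actuator points in a fresh, uniformly random direction at each step. We ask how far this threshold moves under other notions of stability.

Consider any nonsingular gain matrix in dimension $d\ge2$, with singular values $\sigma_i$. We show that under any causal controller the asymptotic growth factor of the state is almost surely at least $(d-1)/\sum_i\sigma_i^{-1}$, unless the state starts in a fixed proper subspace. For symmetric matrices, it follows that settling for boundedness in probability can at most double the tolerable growth exponents. The factor two is sharp. A second converse, exact for multiples of the identity, shows that this gain vanishes as the largest eigenvalue modulus decreases to one.

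For symmetric matrices and every moment $p$, we also find the best exponents $q$ for which $\sum_{|\lambda_i|>1}(1-|\lambda_i|^{-q})$ gives a dimension-free necessary condition and a dimension-free sufficient condition. They agree only at $p=2$.

## I. Introduction

When the parameters of a system are random, its second moment may be dominated by very unlikely trajectories. A second-moment impossibility result then says little about a typical run. This paper examines that gap for the system

$$\mathcal S:\qquad \mathbf X[n+1]=A\mathbf X[n]+\mathbf B[n]u[n]. \tag{1}$$

Here $\mathbf X[n]\in\mathbb R^d$ is the perfectly observed state and $u[n]$ is a scalar control. The directions $\mathbf B[n]$ are independent and uniform on the unit sphere. The controller sees the current direction but no later ones.

For a symmetric $A$ with eigenvalues $\lambda_i$, and for $q>0$, define the *load*

$$L_q(A):=\sum_{i:\,|\lambda_i|>1}\big(1-|\lambda_i|^{-q}\big).$$

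In this notation, the theorem of Arya, Chiu and Ranade [1] says that $L_2<1$ is sufficient for second-moment stabilizability and $L_2\le1$ is necessary.

Could a controller tolerate much more growth if it only had to keep the state bounded in probability? In closely related models it can. Suppose that $A=\lambda I$ and that $\mathbf B[n]$ is a uniformly chosen *coordinate* vector. The second-moment threshold is $\lambda^2=d/(d-1)$, exactly as for the sphere. Yet for every $\lambda$, the controller can zero one coordinate at a time and reach the origin almost surely.

We show that on the sphere the possible improvement is limited in every dimension. Boundedness in probability already requires $L_1\le1$.

### A. Related work

We take from [1] the model, the use of weighted norms with their greedy controllers, and the reduction to the unstable modes. The analysis there rests on an exact recursion between quadratic forms, which is special to the second moment.

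Ranade and Sahai [2] treat all moments for scalar systems with an unknown random actuation gain. They prove a strong converse, and they show that the logarithmic control capacity is infinite if the gain has a nonzero atom. Hariyoshi, Ranade and Sahai [3], [4] study vector systems that are kept isotropic by a random rotation at each step. For $A=\lambda I$ that rotation is immaterial, and we use this elementary case only to test sharpness. The planar case is also explicit, because the closed-loop matrices have rank one (compare [5]). We know of no earlier converse below the second moment for anisotropic systems (1) with $d\ge3$.

The greedy controller multiplies the state by random projections, as the randomized Kaczmarz method does [6]. Gower and Richtárik [7] analyze such methods through the mean projection. Almost sure rates, and their difference from mean-square rates, are studied in [8], [9]. Those results concern a given iteration, whereas a converse must cover every controller.

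We use three classical tools. The first is the single-crossing comparison of distributions [10]. Our Lemma 5.2(a), in which a single Gaussian is extremal, is in the spirit of the S-inequality [11]. The second is the perturbation argument of nonlinear Perron–Frobenius theory [12]; a regularized iteration is also used for mean-square rates in [13]. The third is Stein's interpolation method [14].

### B. Main contributions

We prove two almost sure converses for arbitrary nonsingular $A$. The first is exact for every $2\times2$ matrix. The second is exact for multiples of the identity in every dimension.

For symmetric nonsingular $A$ we obtain the following conditions for $p$-th moment stabilizability, where $p=0$ stands for boundedness in probability.

| Moment | Necessary | Sufficient |
|---|---|---|
| $0\le p\le1$ | $L_1\le1$ | $L_2<1$ |
| $1\le p\le2$ | $L_p\le1$ | $L_2<1$ |
| $2\le p<\infty$ | $L_2\le1$ | $L_p<1$ |

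The entries involving $L_2$ follow from [1]. We prove the others, and we give examples showing that no subscript can be improved if the condition is to hold in all dimensions.

The main step is an inequality for the orthogonal projection $\mathbf\Pi$ onto the hyperplane normal to a centered Gaussian vector with any nonsingular covariance:

$$\exp\mathbb E\log\|\mathbf\Pi x\|\ \ge\ \|\mathbb E[\mathbf\Pi]\,x\|. \tag{2}$$

Jensen's inequality gives this bound for the arithmetic mean of $\|\mathbf\Pi x\|$. Having it for the geometric mean is what controls typical trajectories.

Sections II and III give the setup and results, and Section IV treats $d=2$. Sections V and VI contain the general proofs. Section VII lists open questions.

## II. Problem Setup

Throughout, $d\ge2$, the real matrix $A$ is nonsingular, and $X[0]$ is deterministic. A strategy is *permissible* if there is a filtration $(\mathcal F_n)$ such that

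1. $\mathbf B[n]$ is independent of $\mathcal F_n$, and
2. $\mathbf B[n]$ and $u[n]$ are $\mathcal F_{n+1}$-measurable.

This allows nonlinear, randomized and history-dependent controllers.

**Definition 2.1.** For $p>0$, the system is *$p$-stabilizable* if, from every initial state, some permissible strategy gives $\sup_n\mathbb E\|\mathbf X[n]\|^p<\infty$. It is *$0$-stabilizable* if, from every initial state, some permissible strategy keeps $\mathbf X[n]$ bounded in probability.

The system *grows at rate at least* $\rho>0$ if there is a proper subspace such that, for every $X[0]$ outside it and every permissible strategy,

$$\liminf_{n\to\infty}\|\mathbf X[n]\|^{1/n}\ge\rho\qquad\text{almost surely}.$$

It *diverges* if this holds for some $\rho>1$.

Stabilizability for one $p$ implies it for all smaller $p$. A system that diverges is not $p$-stabilizable for any $p\ge0$.

The next reduction is the coupling of [1, Lemma 5.3].

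**Proposition 2.2.** *Let $A$ be symmetric, with $m\ge1$ eigenvalues of modulus greater than one. Let $T$ be the orthogonal projection onto the span of their eigenvectors, and let $A_u$ be the restriction of $A$ to that span. Then $T\mathbf X[n]$ is a trajectory of the $m$-dimensional system with gain $A_u$ under a permissible strategy.*

*Proof.* Use the uniform direction $T\mathbf B[n]/\|T\mathbf B[n]\|$, the control $u[n]\|T\mathbf B[n]\|$, and the same filtration. ∎

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_W=(x^TWx)^{1/2}$ for $W\succeq0$. Singular values $\sigma_i(\cdot)$ are in decreasing order. The vector $\mathbf g$ is standard Gaussian, so we may take $\mathbf B=\mathbf g/\|\mathbf g\|$. For $\mathbf Y\ge0$, the geometric mean is $\mathrm{GM}(\mathbf Y)=\exp\mathbb E\log\mathbf Y$.

## III. Main Results

**Theorem 3.1.** *For every nonsingular $A$, the system grows at rate at least*

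$$\frac{d-1}{\sum_{i=1}^d\sigma_i(A)^{-1}}.$$

*If $A$ is symmetric and $L_1(A)>1$, the system diverges.*

For symmetric $A$ we have $L_2(|A|^\theta)=L_{2\theta}(A)$. So if $A$ is $0$-stabilizable, then $|A|^\theta$ is second-moment stabilizable for every $0<\theta<1/2$. In this sense the growth exponents $\log|\lambda_i|$ allowed by [1] can at most be doubled. Section IV shows that the factor two is sharp.

For the second converse, let $\psi$ be the digamma function and define, for $\nu>1$,

$$\Psi(\nu):=\int_1^\infty\frac{2s^{1-\nu}}{1+s}\,ds=\psi\Big(\frac\nu2\Big)-\psi\Big(\frac{\nu-1}2\Big).$$

**Theorem 3.2.** *Suppose that $|\det A|>\|A\|$, and put $\nu=\log|\det A|/\log\|A\|\in(1,d]$. If*

$$2\log\|A\|>\Psi(\nu),$$

*then the system diverges. In particular, it diverges whenever $|\det A|>\sqrt e\,\|A\|^{3/2}$.*

For $A=\lambda I$ we have $\nu=d$, and this threshold is exact (Remark 1). For a symmetric $0$-stabilizable $A$ with $\|A\|>1$, the theorem gives

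$$L_2(A)\le1+3\log\|A\|.$$

To see this, apply it to $A_u$ and use $L_2\le2\log|\det A_u|$; the case $m=1$ is trivial. Thus, when every mode is only mildly unstable, the threshold of [1] is asymptotically unchanged by weakening the notion of stability.

**Theorem 3.3.** *For $0\le p<\infty$, let $q_-=\min\{2,\max\{1,p\}\}$ and $q_+=\max\{2,p\}$.*

*(a) Let $A$ be symmetric and nonsingular. The system is $p$-stabilizable if $L_{q_+}(A)<1$, and only if $L_{q_-}(A)\le1$.*

*(b) For every $q>q_-$ there is, in some dimension, a $p$-stabilizable symmetric system with $L_q>1$. For every $0<q<q_+$ there is a symmetric system with $L_q<1$ that is not $p$-stabilizable.*

The proofs have three steps. We first bound the effect of the best single control action on a weighted norm by another weighted norm. This inequality replaces the exact recursion of [1]. A fixed-point argument then supplies a weight that reproduces itself up to a scalar. Finally, we bound that scalar in terms of $A$.

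## IV. An Illustrative Planar Example

We start with a lemma that holds in every dimension. For a nonzero $W\succeq0$, the smallest weighted norm reachable from $y$ by one control action is

$$\mathbf D_W(y):=\min_u\|y+\mathbf Bu\|_W=\|\mathbf\Pi W^{1/2}y\|,\qquad 
\mathbf\Pi:=I-\frac{W^{1/2}\mathbf g\mathbf g^TW^{1/2}}{\mathbf g^TW\mathbf g}.$$

The *$W$-greedy* strategy attains this minimum at each step, with $y=A\mathbf X[n]$.

**Lemma 4.1.** *Suppose that $W\succeq0$ is nonzero, $\rho>0$, and*

$$\mathrm{GM}\big(\mathbf D_W(Ax)\big)\ge\rho\|x\|_W\qquad\text{for all }x. \tag{3}$$

*Then the system grows at rate at least $\rho$. If $W\succ0$ and (3) is an equality for all $x$, then the $W$-greedy strategy gives $\|\mathbf X[n]\|^{1/n}\to\rho$ almost surely from every $X[0]\ne0$.*

*Proof.* This is an application of the strong law for martingales. The details are in Appendix A. ∎

**Proposition 4.2.** *For $d=2$, the rate bound of Theorem 3.1 holds and is attained by the $A^TA$-greedy strategy.*

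*Proof.* For a uniform angle $\theta$ and $a,b\ge0$ not both zero, we have the classical integrals

$$\mathbb E\log(a^2\cos^2\theta+b^2\sin^2\theta)=2\log\frac{a+b}2,\qquad
\mathbb E\frac{a^2\cos^2\theta}{a^2\cos^2\theta+b^2\sin^2\theta}=\frac a{a+b}. \tag{4}$$

Let $W\succ0$ have eigenvalues $w_1,w_2$. In the plane, $\mathbf D_W(y)=\sqrt{w_1w_2}\,|\det(y,\mathbf B)|/\|\mathbf B\|_W$. By (4),

$$\mathrm{GM}(\mathbf D_W(y))=\frac{\sqrt{w_1w_2}}{\sqrt{w_1}+\sqrt{w_2}}\,\|y\|.$$

Take $W=A^TA$ and $y=Ax$, so that $\|y\|=\|x\|_W$. Then (3) is an equality with $\rho=(\sigma_1^{-1}+\sigma_2^{-1})^{-1}$. ∎

In particular, $\lambda I_2$ is $0$-stabilizable for $|\lambda|<2$, while second-moment stability requires $|\lambda|\le\sqrt2$. The exponent is exactly doubled.

## V. Proofs of Theorems 3.1 and 3.2

In the plane, $\mathrm{GM}(\mathbf D_W(y))^2$ was a quadratic form in $y$. In general we will bound it below by one.

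Let $W\succeq0$ be nonzero, with eigenvalues $w_1\ge\dots\ge w_d$, and work in an orthonormal eigenbasis. Define

$$\mathbf Q=\sum_jw_j\mathbf g_j^2,\qquad \mathbf Q_i=\mathbf Q-w_i\mathbf g_i^2,\qquad
v_i=\mathbb E\frac{w_i\mathbf g_i^2}{\mathbf Q},\qquad \Lambda_i=\mathbb E\log\frac{\mathbf Q}{\mathbf Q_i}\in[0,\infty].$$

As in [1], we have $\sum_iv_i=1$, and sign symmetry gives $\mathbb E\mathbf\Pi=\mathrm{diag}(1-v_i)$. In the same basis, define

$$F_0(W)=\mathrm{diag}\big(w_ie^{-\Lambda_i}\big),\qquad F_p(W)=\mathrm{diag}\big(w_i(1-v_i)^{2/p}\big)\quad(p>1).$$

Equal eigenvalues of $W$ produce equal entries, so these matrices do not depend on the choice of eigenbasis.

### A. The effect of one control action

**Lemma 5.1.** *For every nonzero $W\succeq0$ and every $y$, we have $\mathrm{GM}(\mathbf D_W(y))\ge\|y\|_{F_0(W)}$.*

*Proof.* If $W$ has rank one, both sides vanish. Otherwise, restrict to the range of $W$, so that $W\succ0$ in dimension at least two. By homogeneity, assume that $x=W^{1/2}y$ is a unit vector. Put $a_i=x_i^2$ and

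$$\mathbf Q_x=\mathbf Q-\langle x,W^{1/2}\mathbf g\rangle^2.$$

Then $\|\mathbf\Pi x\|^2=\mathbf Q_x/\mathbf Q$, so we must prove that

$$\mathrm{GM}(\mathbf Q_x)\ \ge\ \ell(a):=\sum_ia_i\,\mathrm{GM}(\mathbf Q_i). \tag{5}$$

*Step 1: concavity.* Let $P_i(t)=\prod_{j\ne i}(1+tw_j)$. The matrix determinant lemma and $\sum_ia_i=1$ give

$$\det\big(I+tW-tW^{1/2}xx^TW^{1/2}\big)=\prod_j(1+tw_j)\Big(1-\sum_i\frac{tw_ia_i}{1+tw_i}\Big)=\sum_ia_iP_i(t).$$

Hence $\mathbb Ee^{-t\mathbf Q_x/2}=\big(\sum_ia_iP_i(t)\big)^{-1/2}$. Now use

$$\log z=\int_0^\infty\big(e^{-t/2}-e^{-tz/2}\big)\frac{dt}t. \tag{6}$$

For each $z$ the integrand has constant sign, and $\mathbb E|\log\mathbf Q_x|<\infty$. Fubini's theorem therefore gives

$$\Phi(a):=\mathbb E\log\mathbf Q_x=\int_0^\infty\Big(e^{-t/2}-\Big(\sum_ia_iP_i(t)\Big)^{-1/2}\Big)\frac{dt}t.$$

Thus $\Phi$ is concave on the probability simplex.

*Step 2: two coordinates.* Suppose that $a$ is supported on $\{i,j\}$. Then

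$$\sum_ka_kP_k(t)=\big(1+t(a_iw_j+a_jw_i)\big)\prod_{k\ne i,j}(1+tw_k).$$

With $\mathbf Y=\sum_{k\ne i,j}w_k\mathbf g_k^2$, it follows that $\mathbf Q_x$ has the law of

$$a_i\,(w_j\mathbf g_i^2+\mathbf Y)+a_j\,(w_i\mathbf g_i^2+\mathbf Y).$$

The two expressions in parentheses have the laws of $\mathbf Q_i$ and $\mathbf Q_j$. The geometric mean is homogeneous. It is also superadditive, since Jensen's inequality gives

$$\frac{\mathrm{GM}(\mathbf U)+\mathrm{GM}(\mathbf U')}{\mathrm{GM}(\mathbf U+\mathbf U')}\le\mathbb E\frac{\mathbf U}{\mathbf U+\mathbf U'}+\mathbb E\frac{\mathbf U'}{\mathbf U+\mathbf U'}=1.$$

This proves (5) for such $a$.

*Step 3: the general case.* The point $a$ lies in the polytope

$$\Big\{a'\ge0:\ \sum_ia_i'=1,\ \ \ell(a')=\ell(a)\Big\}.$$

There are only two equality constraints, so each vertex $a'$ has at most two nonzero coordinates. By Step 2, $\Phi(a')\ge\log\ell(a)$ at every vertex. By Step 1, $\Phi(a)\ge\log\ell(a)$. ∎

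### B. Bounds along the axes

Put $f(s)=2s^2/(1+s)$, which is increasing on $(1,\infty)$, and

$$\Theta(\nu):=\nu\Psi(\nu)=\int_1^\infty f(s)\,\nu s^{-\nu-1}\,ds.$$

The law with density $\nu s^{-\nu-1}$ decreases stochastically as $\nu$ increases. Hence $\Theta$ is decreasing on $(1,\infty)$. It is also continuous.

**Lemma 5.2.** *Let $W\succ0$ and $S=\sum_i\Lambda_i$. Then:*

*(a) $e^{-\Lambda_i/2}\ge1-v_i$ for every $i$;*

*(b) $S\le\Theta(S/\Lambda_1)$;*

*(c) $w_1e^{-\Lambda_1}\ge\dots\ge w_de^{-\Lambda_d}>0$.*

Part (a) and Lemma 5.1 together prove (2).

*Proof.* From $1/z=\frac12\int_0^\infty e^{-tz/2}dt$ and from (6),

$$v_i=\frac12\int_0^\infty\frac{w_i\,dt}{(1+tw_i)^{3/2}P_i(t)^{1/2}},\qquad
\Lambda_i=\int_0^\infty\frac{1-(1+tw_i)^{-1/2}}{P_i(t)^{1/2}}\,\frac{dt}t.$$

Substitute $s=\sqrt{1+tw_i}$ and set $R_i(s)=\prod_{j\ne i}\big(1+(s^2-1)w_j/w_i\big)^{-1/2}$. This gives

$$v_i=\int_1^\infty R_i(s)\frac{ds}{s^2},\qquad \Lambda_i=\int_1^\infty f(s)R_i(s)\frac{ds}{s^2}. \tag{7}$$

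So $\Lambda_i/v_i$ is the mean of $f$ under the probability density $\mu_i(s)=R_i(s)/(v_is^2)$.

We use the following crossing fact. If $\mu,\mu'$ are probability densities with $\mu\ge\mu'$ on $(1,s_0)$ and $\mu\le\mu'$ on $(s_0,\infty)$, then $\int f\mu\le\int f\mu'$. For finite $s_0$, integrate $(f-f(s_0))(\mu-\mu')\le0$. For $s_0=\infty$, the densities agree almost everywhere.

(a) Choose $\tau>0$ with $v_i=1/(1+\tau)$, and let $R(s)=(1+\tau^2(s^2-1))^{-1/2}$. This is the function in (7) for the weight $1$ in the planar pair $(1,\tau^2)$. By (4),

$$\int_1^\infty R\,\frac{ds}{s^2}=v_i,\qquad \int_1^\infty fR\,\frac{ds}{s^2}=2\log\frac{1+\tau}\tau=-2\log(1-v_i).$$

The difference $R_i^{-2}-R^{-2}$ is a convex function of $s^2-1$ and vanishes at $s=1$. Hence $R_i\ge R$ on an initial interval, possibly empty, and $R_i\le R$ afterwards. The crossing fact gives $\Lambda_i\le-2\log(1-v_i)$.

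(b) With $z=s^2-1$,

$$\Big(\frac{R_1}{R_i}\Big)^2=\prod_{j=1}^d\frac{1+zw_j/w_i}{1+zw_j/w_1}.$$

This is nondecreasing in $z$ because $w_i\le w_1$. The crossing fact, applied to $\mu_i$ and $\mu_1$, gives $\Lambda_i/v_i\le\Lambda_1/v_1$. Multiplying by $v_i$ and summing gives $S\le\Lambda_1/v_1$.

Next let $\kappa=1/v_1>1$, so that $\mu_1(s)=\kappa s^{-\kappa-1}\cdot R_1(s)s^{\kappa-1}$. For $0\le c\le1$, the function $\log(1-c+cs^2)$ is convex in $\log s$. Hence $\log(R_1(s)s^{\kappa-1})$ is concave in $\log s$, and it vanishes at $s=1$. The crossing fact, applied to $\mu_1$ and $\kappa s^{-\kappa-1}$, gives $\Lambda_1/v_1\le\Theta(\kappa)$.

We now have $S\le\Theta(\kappa)$ and $\kappa\ge S/\Lambda_1>1$. Since $\Theta$ is decreasing, (b) follows.

(c) Let $w_i\ge w_j$, with $\mathbf Y$ as in Lemma 5.1. The variables $w_i\mathbf Q_i$ and $w_j\mathbf Q_j$ have the laws of $w_iw_j\mathbf g_i^2+w_i\mathbf Y$ and $w_iw_j\mathbf g_i^2+w_j\mathbf Y$. Thus $w_i\mathrm{GM}(\mathbf Q_i)\ge w_j\mathrm{GM}(\mathbf Q_j)>0$. Divide by $\mathrm{GM}(\mathbf Q)$. ∎

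### C. Choosing the weight

**Lemma 5.3.** *Let $p=0$ or $p>1$. Along some sequence $\varepsilon\downarrow0$, there are matrices $W_\varepsilon\succ0$ of trace one and numbers $\rho_\varepsilon>0$ such that*

$$A^TF_p(W_\varepsilon)A+\varepsilon I=\rho_\varepsilon^2W_\varepsilon. \tag{8}$$

*They converge to a pair $(W,\rho)$ with $A^TF_p(W)A=\rho^2W$. If $A$ is diagonal, all these matrices can be taken diagonal.*

*Proof.* Let $\mathcal K$ be the compact convex set of positive semidefinite matrices of trace one. We first check that $F_p$ is continuous on $\mathcal K$.

By dominated convergence, $v_i$ and $\mathrm{GM}(\sum_jw_j\mathbf g_j^2)$ are continuous at each nonzero $w\ge0$. The latter is also continuous at $w=0$, since it is at most $\sum_jw_j$. So $v_i$ and $e^{-\Lambda_i}=\mathrm{GM}(\mathbf Q_i)/\mathrm{GM}(\mathbf Q)$ depend continuously on the eigenvalues. Passing to convergent subsequences of eigenbases shows that $F_p$ is continuous.

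Apply Brouwer's theorem to the map that sends $W$ to $A^TF_p(W)A+\varepsilon I$ divided by its trace. A fixed point satisfies (8), and so is positive definite. Since $F_p(W)\preceq W$, we have $\rho_\varepsilon^2\le\|A\|^2+d\varepsilon$. Compactness and continuity give the limit. For diagonal $A$, use the diagonal matrices in $\mathcal K$. ∎

### D. Completing the proofs

Apply Lemma 5.3 with $p=0$. By Lemma 5.1,

$$\mathrm{GM}(\mathbf D_W(Ax))\ge\|Ax\|_{F_0(W)}=\rho\|x\|_W.$$

By Lemma 4.1, it remains only to bound $\rho$ from below. In what follows, $w_i,v_i,\Lambda_i$ and $S$ belong to $W_\varepsilon$.

*Proof of Theorem 3.1.* Equation (8) gives $F_0(W_\varepsilon)\preceq\rho_\varepsilon^2A^{-T}W_\varepsilon A^{-1}$. Comparing ordered eigenvalues and using Lemma 5.2(c) and (a),

$$\rho_\varepsilon\,\sigma_i(W_\varepsilon^{1/2}A^{-1})\ge\sqrt{w_i}\,e^{-\Lambda_i/2}\ge\sqrt{w_i}\,(1-v_i).$$

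The Gel'fand–Naimark theorem [15, Thm. III.4.5] states that, for nonsingular $M$ and $N$, the vector $(\log\sigma_i(MN)-\log\sigma_i(M))_i$ is majorized by $(\log\sigma_i(N))_i$. By convexity of the exponential,

$$\sum_i\frac{\sigma_i(MN)}{\sigma_i(M)}\le\sum_i\sigma_i(N).$$

Taking $M=W_\varepsilon^{1/2}$ and $N=A^{-1}$, we obtain

$$\rho_\varepsilon\sum_i\sigma_i(A)^{-1}\ge\sum_i(1-v_i)=d-1.$$

Letting $\varepsilon\to0$ proves the first claim.

If $A$ is symmetric and $L_1>1$, then $m\ge2$ and $\sum_{|\lambda_i|>1}|\lambda_i|^{-1}<m-1$. Apply the first claim to $A_u$ and use Proposition 2.2. ∎

*Proof of Theorem 3.2.* Let $H=\log|\det A|$ and $h=\log\|A\|$. Since $dh\ge H>h$, we have $h>0$. The preceding proof shows that $\rho>0$. Suppose that $\rho\le1$, and write $\rho=e^{-\gamma}$ with $\gamma\ge0$.

Dropping $\varepsilon I$ from (8) and taking determinants gives $e^{2H-S}\le\rho_\varepsilon^{2d}$. Hence

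$$\liminf S\ge2(H+d\gamma).$$

Taking operator norms in (8), and using Lemma 5.2(c) and $w_1\ge1/d$, gives $\rho_\varepsilon^2\le e^{2h-\Lambda_1}+d\varepsilon$. Hence

$$\limsup\Lambda_1\le2(h+\gamma).$$

Since $\nu=H/h\le d$, these bounds imply

$$\liminf\frac S{\Lambda_1}\ge\frac{H+d\gamma}{h+\gamma}\ge\nu.$$

Lemma 5.2(b) now gives $2H\le\Theta(\nu)$, that is, $2h\le\Psi(\nu)$. This contradicts the hypothesis, so $\rho>1$.

For the last claim, $1+s\ge2\sqrt s$ gives $\Psi(\nu)\le(\nu-3/2)^{-1}$ when $\nu>3/2$. Suppose that $H>1/2+3h/2$. Then $H\le dh$ forces $h>0$, so $\nu>3/2$ and $2h>(\nu-3/2)^{-1}\ge\Psi(\nu)$. ∎

**Remark 1.** For $W=I$ we have $R_i(s)=s^{1-d}$, so $\Lambda_i=\Psi(d)$. Rotation invariance makes Lemma 5.1 an equality. By Lemma 4.1, the optimal almost sure growth factor for $A=\lambda I$ is $|\lambda|e^{-\Psi(d)/2}$. Thus Theorem 3.2 gives the exact threshold for these matrices in every dimension. For $d=3$ it is $|\lambda|=e/2$.

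## VI. Proof of Theorem 3.3

We may assume that $A$ is diagonal. In this section, the diagonal entries of a weight need not be ordered.

**Lemma 6.1.** *For every nonzero $W\succeq0$ and every $y$,*

$$\mathbb E\,\mathbf D_W(y)^p\le\|y\|_{F_p(W)}^p\quad(p\ge2),\qquad
\mathbb E\,\mathbf D_W(y)^p\ge\|y\|_{F_p(W)}^p\quad(1<p\le2).$$

*Proof.* The first bound interpolates between the identity at $p=2$ and $\|\mathbf\Pi\|\le1$. The second follows by duality. See Appendix B. ∎

### A. The two conditions

*Sufficiency.* It is enough to treat $p\ge2$ with $L_p<1$. Take the diagonal pair $(W,\rho)$ from Lemma 5.3. For each $i$ with $w_i>0$, we have $v_i=1-\rho^p|\lambda_i|^{-p}$, and these $v_i$ sum to one. If $\rho\ge1$, this would give $L_p\ge1$. Hence $\rho_\varepsilon<1$ for some $\varepsilon$.

By (8) and Lemma 6.1, the $W_\varepsilon$-greedy strategy satisfies

$$\mathbb E\|\mathbf X[n]\|_{W_\varepsilon}^p\le\rho_\varepsilon^{np}\|X[0]\|_{W_\varepsilon}^p.$$

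Since $W_\varepsilon\succ0$, the system is $p$-stabilizable.

*Necessity.* Theorem 3.1 covers $p\le1$, and the case $p>2$ follows from $p=2$. So let $1<p\le2$ and $L_p>1$. Then $m\ge2$, and by Proposition 2.2 we may assume that $A=A_u$.

Equation (8) gives $v_i\ge1-\rho_\varepsilon^p|\lambda_i|^{-p}$ for every $i$, where $v_i$ now belongs to $W_\varepsilon$. Summing and passing to the limit gives $\sum_i(1-\rho^p|\lambda_i|^{-p})\le1$, so $\rho>1$. By Lemma 6.1, every permissible strategy satisfies

$$\mathbb E\|\mathbf X[n]\|_W^p\ge\rho^{np}\|X[0]\|_W^p.$$

This is unbounded whenever $WX[0]\ne0$, which proves (a).

### B. Examples with many slow modes

Let $A=e^{c/d}I$ with $c>0$. Then $L_q\to qc$ as $d\to\infty$.

For $q<2$, choose $1/2<c<1/q$. For large $d$, we have $L_q<1$ and $|\det A|=e^c>\sqrt e\,\|A\|^{3/2}$. The system diverges by Theorem 3.2. So $q_+$ is optimal for $p\le2$.

For $q>2$ and $p\ge2$, choose $1/q<c<1/2$. The $I$-greedy strategy multiplies the $p$-th moment at each step by

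$$e^{pc/d}\,\mathbb E(1-\mathbf b_1^2)^{p/2}\le\exp\Big(\frac{pc}d-\frac p{2d}+\frac{3p^2}{8d^2}\Big),$$

where $\mathbf b_1$ is a coordinate of $\mathbf B$. Here we used $(1-z)^{p/2}\le1-pz/2+p^2z^2/8$, together with $\mathbb E\mathbf b_1^2=1/d$ and $\mathbb E\mathbf b_1^4\le3/d^2$. For large $d$, this factor is below one and $L_q>1$. So $q_-$ is optimal for $p\ge2$.

### C. Examples with one fast and one slow mode

Fix $1<s<\infty$, let $s'=s/(s-1)$, and take $0<\delta<1$. On $\mathbb R^2$, use the norm

$$N(y)=(|y_1|^s+|\delta y_2|^s)^{1/s}.$$

The variable $\boldsymbol\tau=\delta\mathbf g_2/\mathbf g_1$ is Cauchy with scale $\delta$. The formula for the $\ell^s$-distance from a point to a line gives

$$\min_uN(y+\mathbf Bu)^s=\frac{|\delta y_2-\boldsymbol\tau y_1|^s}{(1+|\boldsymbol\tau|^{s'})^{s-1}}.$$

For $s\le2$, we have $\frac12(|a+b|^s+|a-b|^s)\le|a|^s+|b|^s$. For $s\ge2$, the reverse holds. Averaging over the sign of $\boldsymbol\tau$ therefore gives

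$$\mathbb E\min_uN(y+\mathbf Bu)^s\le\alpha_1|y_1|^s+\alpha_2|\delta y_2|^s\qquad(s\le2), \tag{9}$$

and the reverse inequality for $s\ge2$, where

$$\alpha_1=\mathbb E\frac{|\boldsymbol\tau|^s}{(1+|\boldsymbol\tau|^{s'})^{s-1}},\qquad
\alpha_2=\mathbb E\frac1{(1+|\boldsymbol\tau|^{s'})^{s-1}}.$$

Write $\asymp$ for equality up to positive factors independent of $\delta$. Then

$$\alpha_1\asymp\mathbb E\min\{1,|\boldsymbol\tau|^s\},\qquad 1-\alpha_2\asymp\mathbb E\min\{1,|\boldsymbol\tau|^{s'}\}.$$

Both quantities are $\asymp\delta$. The lower bound follows from $\mathbb P(|\boldsymbol\tau|>1)\ge\delta/2$. The upper bound holds because the density of $\boldsymbol\tau$ is at most $\delta/(\pi t^2)$ and $s,s'>1$.

Let $A_\delta=\mathrm{diag}(\alpha_1^{-1/s},\alpha_2^{-1/s})$. Then

$$L_q(A_\delta)-1=(1-\alpha_2^{q/s})-\alpha_1^{q/s}.$$

The first term is $\asymp\delta$ and the second is $\asymp\delta^{q/s}$. So for small $\delta$, we have $L_q(A_\delta)>1$ if $q>s$, and $L_q(A_\delta)<1$ if $q<s$.

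Suppose that $p<2$ and $q>q_-$. Choose $q_-<s<\min\{q,2\}$. By (9), the controller that minimizes $N$ at each step makes $\mathbb EN(\mathbf X[n])^s$ nonincreasing. Thus $A_\delta$ is $s$-stabilizable, and hence $p$-stabilizable, although $L_q>1$.

Suppose that $p>2$ and $q<p$. Choose $s=p$, and then choose $\beta>1$ with $L_q(\beta A_\delta)<1$. By the reverse of (9), every strategy for $\beta A_\delta$ satisfies $\mathbb EN(\mathbf X[n])^p\ge\beta^{np}N(X[0])^p$. This system is not $p$-stabilizable, which completes the proof of (b). ∎

## VII. Conclusions and Future Work

Under uniform actuation, the limit on stabilization found in [1] persists for typical trajectories. For symmetric systems, relaxing second-moment stability to boundedness in probability gains at most a factor of two in the growth exponents. It gains asymptotically nothing when all modes grow slowly.

We have not determined the exact almost sure threshold for a general spectrum when $d\ge3$, nor the exact $p$-th moment threshold for positive $p\ne2$. It would also be useful to know whether (2) holds for the projection away from several Gaussian vectors. That would be a first step toward a strong converse with several actuators.

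## VIII. Appendices

### A. Proof of Lemma 4.1

A weight of rank one has $\mathbf D_W=0$ almost surely, so (3) forces $\operatorname{rank}W\ge2$. For a unit vector $x$ in the range of $W$, choose a unit vector $e\perp x$ in that range. Then

$$1\ge\|\mathbf\Pi x\|^2\ge\frac{\langle e,W^{1/2}\mathbf g\rangle^2}{\mathbf g^TW\mathbf g}.$$

The Gaussian in the numerator has variance between the smallest positive eigenvalue of $W$ and $\|W\|$. Hence $\mathbb E\log^2\|\mathbf\Pi x\|\le C_W$ for a constant independent of $x$.

Let $X[0]\notin\ker W$. If $\|\mathbf X[n]\|_W>0$, then (3) gives $\|A\mathbf X[n]\|_W>0$. The bound above then shows that $\|\mathbf X[n+1]\|_W>0$ almost surely. We may therefore define

$$\boldsymbol\xi_n=\log\frac{\min_u\|A\mathbf X[n]+\mathbf B[n]u\|_W}{\|\mathbf X[n]\|_W}
=\log\frac{\|A\mathbf X[n]\|_W}{\|\mathbf X[n]\|_W}+\log\|\mathbf\Pi_n\mathbf x_n\|.$$

Here $\mathbf\Pi_n$ is formed from $\mathbf B[n]$, and $\mathbf x_n$ is the unit vector along $W^{1/2}A\mathbf X[n]$.

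The first term on the right and the vector $\mathbf x_n$ are $\mathcal F_n$-measurable, while $\mathbf\Pi_n$ is independent of $\mathcal F_n$. Thus

$$\boldsymbol\Delta_n:=\log\|\mathbf\Pi_n\mathbf x_n\|-\mathbb E\big[\log\|\mathbf\Pi_n\mathbf x_n\|\,\big|\,\mathcal F_n\big]$$

is a martingale difference with variance at most $C_W$. By (3), $\boldsymbol\xi_n\ge\log\rho+\boldsymbol\Delta_n$. Every permissible strategy therefore satisfies

$$\log\|\mathbf X[n]\|_W\ge\log\|X[0]\|_W+n\log\rho+\sum_{k<n}\boldsymbol\Delta_k.$$

The last sum is $o(n)$ almost surely, by the strong law for martingale differences with bounded variances. Since $\|x\|_W\le\|W\|^{1/2}\|x\|$, the first claim follows.

Under the hypotheses of the second claim, the greedy strategy makes the last display an equality, and $\|\cdot\|_W$ is equivalent to the Euclidean norm. ∎

### B. Proof of Lemma 6.1

As in Lemma 5.1, we may assume that $W\succ0$ in dimension at least two. Let $M=\mathbb E\mathbf\Pi=\mathrm{diag}(1-v_i)\succ0$ and $x=W^{1/2}y$. Then $\|y\|_{F_p(W)}=\|M^{1/p}x\|$. Write $\|\mathbf Z\|_{L^p}=(\mathbb E\|\mathbf Z\|^p)^{1/p}$ and $p'=p/(p-1)$.

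Because $\mathbf\Pi$ is an orthogonal projection, every $\zeta\in\mathbb C^d$ satisfies

$$\|\mathbf\Pi\zeta\|\le\|\zeta\|,\qquad\|\mathbf\Pi\zeta\|_{L^2}=\|M^{1/2}\zeta\|. \tag{10}$$

*The case $p\ge2$.* Let $\mathbf Z$ be a bounded real random vector with $\|\mathbf Z\|_{L^{p'}}=1$. On the strip $0\le\operatorname{Re}z\le1$, define

$$\phi(z)=\mathbb E\Big[\|\mathbf Z\|^{p'(1-z/2)}\,\frac{\mathbf Z^T}{\|\mathbf Z\|}\,\mathbf\Pi M^{-z/2}x\Big],$$

with the integrand set to zero where $\mathbf Z=0$. This function is bounded and continuous on the strip and analytic in its interior.

Imaginary powers of $M$ are unitary. So the first part of (10) gives $|\phi|\le\|x\|$ on $\operatorname{Re}z=0$. The second part and the Cauchy–Schwarz inequality give the same bound on $\operatorname{Re}z=1$. By the three-lines theorem at $z=2/p$,

$$\big|\mathbb E[\mathbf Z^T\mathbf\Pi M^{-1/p}x]\big|\le\|x\|.$$

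Taking the supremum over $\mathbf Z$ and replacing $x$ by $M^{1/p}x$ proves that $\|\mathbf\Pi x\|_{L^p}\le\|M^{1/p}x\|$.

*The case $1<p\le2$.* Put $\zeta=M^{2/p-1}x$. Hölder's inequality and the first case, applied with $p'\ge2$, give

$$\|M^{1/p}x\|^2=\mathbb E\langle\mathbf\Pi x,\mathbf\Pi\zeta\rangle
\le\|\mathbf\Pi x\|_{L^p}\,\|M^{1/p'}\zeta\|
=\|\mathbf\Pi x\|_{L^p}\,\|M^{1/p}x\|.$$

Hence $\|\mathbf\Pi x\|_{L^p}\ge\|M^{1/p}x\|$. ∎
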